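# Guided Censored Regression That Adapts to the Guide

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We estimate a regression function at an interior point from right-censored data with one covariate, using a parametric guide of unknown quality. The response is transformed by a function of bounded variation that vanishes after a time at which subjects remain at risk. Its conditional law is Hölder of order above 1/2 in the covariate, and the censoring law is continuous in the covariate. One data-driven estimator is shown to be root-$n$ asymptotically normal when the guide is correct, and asymptotically normal with the optimal bandwidth when the guide has the wrong curvature. Suppose that the error of the guide has curvature at most $L$, where $L$ is bounded and $n^{1/2}L$ exceeds a slowly diverging threshold. Then, with probability tending to one, the estimation error is at most $(1+o(1))\frac12L^{1/5}\{15v\log\log(nL^2)/(2n)\}^{2/5}$, where $v$ is the Kaplan–Meier variance divided by the design density. Under mild further conditions, no estimator improves this constant, except for a vanishing fraction of the values of $\log L$.

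Key words: adaptive estimation, bandwidth selection, exact constant, Kaplan–Meier integral, local linear regression, parametric guide, right censoring

## 1 Introduction

A parametric fit is accurate when its model holds, while a kernel smoother remains consistent when the model fails. Guided regression combines the two by fitting a parametric curve and then smoothing the residuals. For complete data, see Glad (1998), Martins-Filho *et al.* (2008) and Fan *et al.* (2009).

Talamakrouni *et al.* (2015) carried the method over to right-censored responses, and Talamakrouni *et al.* (2017) extended it to quasi-likelihood. They use the synthetic data of Koul *et al.* (1981), with the censoring law estimated by the method of Beran (1981) at a bandwidth $h_0=O(n^{-1/8})$. Let $r$ be the difference between the regression function $m$ and the limit of the fitted guide. Theorem 2 of the 2015 paper states that, if $nh^5=O(1)$ and $h\log n=o(h_0)$, their local linear estimator $\check m$ with bandwidth $h$ satisfies

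$$(nh)^{1/2}\Big\{\check m(x)-m(x)-\tfrac12h^2\mu_K^2r''(x)\Big\}\xrightarrow{d}\mathcal N\Big(0,\frac{\sigma_*^2(x)}{f_X(x)}\int K^2\Big).\tag{1}$$

Here $\sigma_*^2$ is the variance of the synthetic response. In (1), a good guide improves only a constant. Even for a correct guide, the remainder in their theorem gives no rate better than $n^{-7/16}(\log n)^{1/2}$. The bandwidth that would exploit a good guide depends on the unknown $r$, and its selection is left open.

Parts of this problem have been studied in other settings. Doubly robust transformations reduce the variance in (1); see Rubin & van der Laan (2007) and, for oracle limit laws, Sandqvist (2024). For complete data, Eguchi *et al.* (2003) consider large bandwidths near a parametric model, while Li & Zhang (2026) and Zhou (2026) obtain minimax rates for regression assisted by a pre-trained predictor. Under moment losses, pointwise adaptation costs a logarithm (Lepski, 1990; Brown & Low, 1996), with exact constants in white noise given by Lepski & Spokoiny (1997) and Klemelä & Tsybakov (2001). Cai & Low (2006) showed that this cost can be avoided when accuracy is measured in probability, as it is in (1). For testing at a point over a continuum of classes, Armstrong (2015) proved that the cost is of order $\log\log n$, with constants that do not match.

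The aim of this paper is to determine how much a guide of unknown quality can achieve. We work at an interior point, under Assumptions 1 and 2 below, and compute the synthetic responses in small blocks. This removes $h_0$ and replaces $\sigma_*^2$ by the Kaplan–Meier variance $\sigma^2\le\sigma_*^2$. Our main result, Theorem 2, gives one data-driven estimator with three properties.

- If the guide is correct, with an interior parameter, the estimator is asymptotically normal at the rate $n^{1/2}$.
- If $r''(x)\neq0$, it satisfies (1) with $\sigma^2$ in place of $\sigma_*^2$ and with the optimal bandwidth.
- It obeys an explicit error bound in probability, uniformly over neighbourhoods of the guide with radii from just above $n^{-1/2}$ up to a constant.

Theorem 3 shows, under mild further conditions, that this bound is exact, constant included, at all but a vanishing fraction of the radii on the logarithmic scale. The variance $\sigma^2$ is not new, since the doubly robust methods also attain it. The contributions are the three simultaneous properties and the exact constant, which we have not found in the literature even for uncensored data.

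Section 2 describes the estimator, Section 3 contains the asymptotic results and Section 4 concludes. The proofs are in the Appendix.

## 2 Model and estimation procedure

### 2.1 Definitions and notations

Let $Y\ge0$ be the response, $C\ge0$ the censoring variable and $X\in[0,1]$ the covariate. The variables $Y$ and $C$ are independent given $X$. We observe $n$ independent copies of $(T,\delta,X)$, where $T=\min(Y,C)$ and $\delta=\mathbf I(Y\le C)$. Write $F(\cdot|u)$ and $G(\cdot|u)$ for the distribution functions of $Y$ and $C$ given $X=u$, and put $S=1-F$ and $\Lambda=-\log S$.

For a known function $\phi$ vanishing outside $[0,\tau]$, let $m(u)=E\{\phi(Y)|X=u\}$. The target is $m(x)$ at a fixed $x\in(0,1)$. For $y\le\tau$, define

$$q(y|u)=E\{\phi(Y)\mid Y>y,X=u\},\qquad \psi(y|u)=\phi(y)-q(y|u),$$

$$\sigma^2(u)=\int_0^\tau\frac{\psi^2(y|u)}{1-G(y|u)}\,dF(y|u),\qquad v=\frac{\sigma^2(x)}{f_X(x)}.$$

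The variance in (1) is $\sigma_*^2=\int\phi^2(1-G)^{-1}dF-m^2$. For continuous $F$ we have $dq=-\psi\,d\Lambda$, hence $d(Sq^2)=(\psi^2-\phi^2)dF$. Integration by parts gives

$$\sigma_*^2-\sigma^2=\int_{[0,\tau]}Sq^2\,d\Big(\frac1{1-G}\Big)\ge0.\tag{2}$$

The guide is a family $\{m(\cdot,\theta):\theta\in\Theta\}$, with gradient $\dot m$ in $\theta$. Let $\theta^*$ minimize $Q(\theta)=E\{m(X)-m(X,\theta)\}^2$, and put $r=m-m(\cdot,\theta^*)$. The guide is *correct* if $r\equiv0$. Under a law $P$, we measure its inaccuracy at $x$ by

$$L(P)=\sup_{u\ne x}\frac{2|r(u)-r(x)-r'(x)(u-x)|}{(u-x)^2},$$

with $L(P)=\infty$ if $r'(x)$ does not exist. This is a uniform version of the factor $|r''(x)|$ in (1), and it is at most $\sup|r''|$. Classes defined by such a bound go back to Sacks & Ylvisaker (1978).

### 2.2 Guided regression with blockwise synthetic data

Let $k=\lceil(\log n)^2\rceil$ and $\nu=\lfloor n/(2k)\rfloor$. Keep the first $2k\nu$ observations, sort them by covariate, and divide them into $\nu$ consecutive blocks of size $2k$. Let $U_l$ be the mean covariate in block $l$.

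On each half of block $l$, compute the Kaplan–Meier estimator $\hat F$ and the integral $\int_0^\tau\phi\,d\hat F$. Call the two results $\hat\mu_{l1}$ and $\hat\mu_{l2}$, and put

$$\hat Y_l=(\hat\mu_{l1}+\hat\mu_{l2})/2,\qquad \hat D_l=(\hat\mu_{l1}-\hat\mu_{l2})/2.$$

Grouping by the covariate is a familiar device; see McKeague & Utikal (1990) for hazards and Brown *et al.* (2008) for medians.

Let $\hat\theta$ minimize $\hat Q(\theta)=\nu^{-1}\sum_l\{\hat Y_l-m(U_l,\theta)\}^2$ over $\Theta$. Let $W_l(h)$ be the local linear weights at $x$ for the design points $U_l$, with kernel $K$ and bandwidth $h$. The guided estimator and its variance estimator are

$$\hat m_h=m(x,\hat\theta)+\sum_lW_l(h)\{\hat Y_l-m(U_l,\hat\theta)\},\qquad \hat V_h=\sum_lW_l(h)^2\hat D_l^2.$$

### 2.3 A data-driven estimator

In this subsection $K(t)=\frac34(1-t^2)_+$, so that $\mu_K^2=\int t^2K(t)dt=1/5$ and $\int K^2=3/5$. Fix a sequence $a_n\ge1/\log n$ that tends to zero, as slowly as desired.

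*Step 1: the starting value.* Put $g=n^{-1/7}$. If $|\hat m_{2g}-\hat m_g|\le\hat V_g^{1/2}\log n$, we *accept* the guide, set $\hat h=\infty$ and start from $m(x,\hat\theta)$. Otherwise we *reject* it and start from $\hat m_{\hat h}$, where

$$\hat\kappa=\frac{10(\hat m_{2g}-\hat m_g)}{3g^2},\qquad\hat h=\Big(\frac{25g\hat V_g}{\hat\kappa^2}\Big)^{1/5}.$$

*Step 2: the corrections.* For $j\ge3$, put

$$h_j=e^{-j/\log j},\qquad\lambda_j=(2\log j)^{1/2}+2(\log j)^{1/4},$$

$$I_j=\big[\hat m_{h_j}-\lambda_j\hat V_{h_j}^{1/2},\ \hat m_{h_j}+\lambda_j\hat V_{h_j}^{1/2}\big].$$

Let $\mathcal J_n=\{j\ge3:n^{-1/3}\le h_j\le a_n\}$. Run through the $j\in\mathcal J_n$ with $h_j<\hat h$, from the largest bandwidth to the smallest. At each one, replace the current value by the nearest point of $I_j$.

The final value is $\hat m(x)$. Any of these estimators is set to zero when it is undefined.

Step 1 is a plug-in rule in the manner of Woodroofe (1970), preceded by a test. Step 2 compares estimators across bandwidths, following Lepski (1990), Lepski & Spokoiny (1997) and Goldenshluger & Nemirovski (1997). Moving only as far as the nearest point is the limited translation idea of Efron & Morris (1971).

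## 3 Asymptotic results

Fix $A\ge2$, $\gamma\in(1/2,1]$ and a nondecreasing function $\omega$ with $\omega(0+)=0$.

**Assumption 1.** For all $u,u'\in[0,1]$:

(A.1) *$X$ has a density with $1/A\le f_X\le A$ and $|f_X(u)-f_X(u')|\le\omega(|u-u'|)$.*

(A.2) *$\phi$ has bounded variation and vanishes outside $[0,\tau]$, and $P(T>\tau|X=u)\ge1/A$.*

(A.3) *$F(\cdot|u)$ is continuous on the real line, and for all $y\le\tau$,*

$$|F(y|u)-F(y|u')|\le A|u-u'|^\gamma,\qquad|G(y|u)-G(y|u')|\le\omega(|u-u'|).$$

(A.4) *$\sigma^2(x)\ge1/A$.*

(A.5) *$K$ is a symmetric Lipschitz probability density supported in $[-1,1]$.*

**Assumption 2.**

(B.1) *$\Theta\subset\mathbb R^p$ is compact and convex, and $m(u,\theta)$ is twice continuously differentiable on a neighbourhood of $[0,1]\times\Theta$.*

(B.2) *$Q(\theta)-Q(\theta^*)\ge\|\theta-\theta^*\|^2/A$ for all $\theta\in\Theta$.*

Let $\mathcal P$ be the set of laws satisfying both assumptions, and let $\mathcal P(L)=\{P\in\mathcal P:L(P)\le L\}$.

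Condition (A.3) replaces the four derivatives in the covariate required by Talamakrouni *et al.* (2015). On the other hand, they take $\phi$ to be merely bounded. Bounded variation covers truncated means and distribution functions. For a single law with $\theta^*$ interior, (B.2) holds for some $A$ under their conditions of a unique minimizer and a nonsingular Hessian.

**Proposition 1.** *Uniformly over $\mathcal P$, $\hat\theta-\theta^*=O_p(n^{-1/2})$. If $P\in\mathcal P$ is fixed, the guide is correct and $\theta^*$ is interior to $\Theta$, then*

$$n^{1/2}(\hat\theta-\theta^*)\xrightarrow{d}\mathcal N(0,H^{-1}\Sigma H^{-1}),$$

*where $H=E(\dot m\dot m^\top)$ and $\Sigma=E\{\sigma^2(X)\dot m\dot m^\top\}$, with $\dot m=\dot m(X,\theta^*)$.*

### 3.1 The estimator with a deterministic bandwidth

Put $B_n(h)=\sum_lW_l(h)r(U_l)-r(x)$.

**Theorem 1.** *Let $P\in\mathcal P$, $h\to0$ and $h\ge n^{-1/3}$. Then*

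$$(nh)^{1/2}\{\hat m_h-m(x)-B_n(h)\}\xrightarrow{d}\mathcal N\Big(0,\ v\int K^2\Big).$$

*If $r''(x)$ exists, then $B_n(h)=\frac12h^2\mu_K^2r''(x)+o_p(h^2)$. If the guide is correct, then $B_n(h)=0$.*

There is no remainder due to estimating $G$, and $h$ may tend to zero arbitrarily slowly. The gain (2) can be large. For example, let $Y$ and $C$ be standard exponential given $X=x$, and let $\phi=\mathbf I_{[0,2]}$. Then $\sigma^2(x)=(1-e^{-4})/2\approx0.49$, whereas $\sigma_*^2(x)=2-(1-e^{-2})^2\approx1.25$.

### 3.2 The estimator with a data-driven bandwidth

For $nL^2>e$, define

$$\Psi_n(L,P)=\frac12L^{1/5}\Big\{\frac{15\,v\log\log(nL^2)}{2n}\Big\}^{2/5}.$$

The next theorem is our main result.

**Theorem 2.** *Let $\hat m(x)$ be the estimator of Section 2.3.*

(i) *If $P\in\mathcal P$, the guide is correct and $\theta^*$ is interior to $\Theta$, then*

$$n^{1/2}\{\hat m(x)-m(x)\}\xrightarrow{d}\mathcal N\big(0,\ \dot m(x,\theta^*)^\top H^{-1}\Sigma H^{-1}\dot m(x,\theta^*)\big).$$

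(ii) *Suppose that $P\in\mathcal P$ and that $\kappa=r''(x)$ exists and is nonzero. Put $h_{opt}=\{15v/(n\kappa^2)\}^{1/5}$. Then $\hat h/h_{opt}\to1$ in probability, and*

$$(nh_{opt})^{1/2}\{\hat m(x)-m(x)-h_{opt}^2\kappa/10\}\xrightarrow{d}\mathcal N(0,3v/5).$$

(iii) *For every $\varepsilon>0$,*

$$\sup_{a_n^{-3}n^{-1/2}\le L\le A}\ \sup_{P\in\mathcal P(L)}P\big\{|\hat m(x)-m(x)|>(1+\varepsilon)\Psi_n(L,P)\big\}\longrightarrow0.$$

*Moreover, uniformly over $\mathcal P(A)$,*

$$|\hat m(x)-m(x)|\le\max\{|r(x)|,L(P)\}+O_p(n^{-1/2}).$$

In case (i), the estimator equals the parametric fit with probability tending to one. In case (ii), the mean squared error of the limit law is $\{\sigma^2(x)/\sigma_*^2(x)\}^{4/5}$ times the smallest value that (1) gives for the same kernel over all bandwidths. Part (iii) covers guides that are nearly correct. For instance, $L=n^{-b}$ with $0<b<1/2$ gives the rate $n^{-(2+b)/5}(\log\log n)^{2/5}$, without knowledge of $b$.

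### 3.3 A lower bound

**Theorem 3.** *Suppose that $\partial^2m(u,\theta)/\partial u^2$ is Lipschitz in $\theta$, uniformly in $u$. Suppose also that some law $P_0$ satisfies Assumptions 1 and 2 with $A/2$ in place of $A$, and has a correct guide with parameter $\theta_0$ interior to $\Theta$.*

*Let $\tilde m_n$ be any sequence of estimators, let $0<\varepsilon<1$, and let $\bar t_n\to\infty$ with $\bar t_n\le\log n$. Put $L_t=(e^t/n)^{1/2}$. Then, for all large $n$, the set of $t\in[2,\bar t_n]$ for which*

$$\inf_{P\in\mathcal P(L_t)}P\big\{|\tilde m_n-m(x)|\le(1-\varepsilon)\Psi_n(L_t,P)\big\}\ge\varepsilon\tag{3}$$

*has outer Lebesgue measure at most $\bar t_n^{\,1-\varepsilon/2}$.*

Take $\bar t_n=\log n$. Among the radii up to one, on the logarithmic scale, an estimator can then beat $(1-\varepsilon)\Psi_n$ on a fraction of order at most $(\log n)^{-\varepsilon/2}$. Smaller choices of $\bar t_n$ give the same conclusion for radii close to $n^{-1/2}$. Thus the iterated logarithm, the variance $v$ and the numerical constant in Theorem 2(iii) are all exact.

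Remark 1. An exceptional set is unavoidable in Theorem 3. For one prescribed radius $L$, the bandwidth $(nL^2)^{-1/5}$ gives an error $O_p(L^{1/5}n^{-2/5})$. The iterated logarithm is the cost of serving all radii at once. Theorem 2(ii) shows that it need not be paid at a fixed law with $r''(x)\ne0$.

Remark 2. If the guide is wrong but $r''(x)=0$, we prove no limit law for $\hat m(x)$. Theorem 1, and Theorem 2(iii) when $L(P)\le A$, still apply to that case.

## 4 Conclusion

Under Assumptions 1 and 2, a guide can improve the rate of convergence in censored regression without its quality being known. The proposed estimator is root-$n$ normal for a correct guide, selects the optimal bandwidth for a guide with the wrong curvature, and attains the exact adaptive accuracy in between. The results concern one interior point and convergence in probability or in distribution. They do not bound moments of the error or provide uniformly valid confidence intervals. The tuning sequences were chosen for the asymptotic theory, and their finite sample behaviour has not been studied.

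## References

Armstrong, T. (2015). Adaptive testing on a regression function at a point. *Ann. Statist.* **43**, 2086-2101.

Beran, R. (1981). Nonparametric regression with randomly censored survival data. Technical report, Univ. California, Berkeley.

Brown, L. D., Cai, T. T. & Zhou, H. H. (2008). Robust nonparametric estimation via wavelet median regression. *Ann. Statist.* **36**, 2055-2084.

Brown, L. D. & Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524-2535.

Cai, T. T. & Low, M. G. (2006). Adaptation under probabilistic error for estimating linear functionals. *J. Multivariate Anal.* **97**, 231-245.

Efron, B. & Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I. *J. Amer. Statist. Assoc.* **66**, 807-815.

Eguchi, S., Kim, T. Y. & Park, B. U. (2003). Local likelihood method: a bridge over parametric and nonparametric regression. *J. Nonparametr. Stat.* **15**, 665-683.

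Fan, J. (1993). Local linear regression smoothers and their minimax efficiencies. *Ann. Statist.* **21**, 196-216.

Fan, J., Wu, Y. & Feng, Y. (2009). Local quasi-likelihood with a parametric guide. *Ann. Statist.* **37**, 4153-4183.

Fleming, T. R. & Harrington, D. P. (1991). *Counting processes and survival analysis.* Wiley, New York.

Gill, R. D. (1980). *Censoring and stochastic integrals.* Mathematisch Centrum, Amsterdam.

Glad, I. K. (1998). Parametrically guided nonparametric regression. *Scand. J. Stat.* **25**, 649-668.

Goldenshluger, A. & Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* **6**, 135-170.

Klemelä, J. & Tsybakov, A. B. (2001). Sharp adaptive estimation of linear functionals. *Ann. Statist.* **29**, 1567-1600.

Koul, H., Susarla, V. & Van Ryzin, J. (1981). Regression analysis with randomly right censored data. *Ann. Statist.* **9**, 1276-1288.

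Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454-466.

Lepski, O. V. & Spokoiny, V. G. (1997). Optimal pointwise adaptive methods in nonparametric estimation. *Ann. Statist.* **25**, 2512-2546.

Li, S. & Zhang, L. (2026). Personalizing black-box models for nonparametric regression with minimax optimality. arXiv:2601.01432.

Martins-Filho, C., Mishra, S. & Ullah, A. (2008). A class of improved parametrically guided nonparametric regression estimators. *Econometric Rev.* **27**, 542-573.

McKeague, I. W. & Utikal, K. J. (1990). Inference for a nonlinear counting process regression model. *Ann. Statist.* **18**, 1172-1187.

Rubin, D. & van der Laan, M. J. (2007). A doubly robust censoring unbiased transformation. *Int. J. Biostat.* **3**, Article 4.

Sacks, J. & Ylvisaker, D. (1978). Linear estimation for approximately linear models. *Ann. Statist.* **6**, 1122-1137.

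Sandqvist, O. L. (2024). A doubly robust learner for regression and inference with right-censored outcomes. arXiv:2411.04909.

Talamakrouni, M., El Ghouch, A. & Van Keilegom, I. (2015). Guided censored regression. *Scand. J. Stat.* **42**, 214-233.

Talamakrouni, M., El Ghouch, A. & Van Keilegom, I. (2017). Parametrically guided local quasi-likelihood with censored data. *Electron. J. Stat.* **11**, 2773-2799.

van der Vaart, A. W. (1998). *Asymptotic statistics.* Cambridge University Press.

Woodroofe, M. (1970). On choosing a delta-sequence. *Ann. Math. Statist.* **41**, 1665-1671.

Zhou, Y. (2026). Black-box assisted regression: phase transitions and minimax optimality. arXiv:2606.25743.

## Appendix: Proofs

Throughout, $c$ is a positive constant that may change from line to line and does not depend on $n$ or on $P\in\mathcal P$. Uniform statements are proved along an arbitrary sequence of laws in $\mathcal P$. Discarding observations changes $n$ by a factor $1+o(1)$, so we write $n=2k\nu$.

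Let $\|\cdot\|_V$ denote the supremum norm plus the total variation. If $D$ is continuous and of bounded variation with $D(0)=0$, integration by parts gives

$$\Big|\int_0^\tau\varphi\,dD\Big|\le\|\varphi\|_V\sup_{[0,\tau]}|D|.\tag{4}$$

By (A.2), $\|q\|_V$, $\|\psi\|_V$ and $\Lambda(\tau|u)$ are at most $c$. By (4), $m$, $q$ and $\Lambda$ are Lipschitz functions of $F$, and $\sigma^2$ is a Lipschitz function of $(F,G)$, for the supremum norm on $[0,\tau]$. In particular, $m$ and $\Lambda$ are $\gamma$-Hölder in $u$, and $\sigma^2$ is bounded and equicontinuous over $\mathcal P$.

**Lemma 1.** *Consider $k$ independent observations with fixed covariates $u_i$ satisfying $|u_i-u|\le d$. Let $\hat\mu=\int_0^\tau\phi\,d\hat F$ be their Kaplan–Meier integral. Then $|\hat\mu|\le c$ and*

$$|E\hat\mu-m(u)|\le c(d^\gamma+ke^{-k/c}).$$

*If $k\to\infty$ and $kd^{2\gamma}\to0$, then $k\operatorname{Var}(\hat\mu)-\sigma^2(u)\to0$ uniformly.*

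Proof. The first claim is clear. For the others we use the martingale method of Gill (1980). Omit the argument $u$, and put

$$\Lambda_i=\Lambda(\cdot|u_i),\quad N_i(y)=\delta_i\mathbf I(T_i\le y),\quad R_i(y)=\mathbf I(T_i\ge y),\quad R=\sum_iR_i.$$

Interpret $1/R$ as zero when $R=0$. The processes $M_i=N_i-\int R_i\,d\Lambda_i$ are orthogonal square integrable martingales on $[0,\tau]$, with predictable variations $\int R_i\,d\Lambda_i$ (Fleming & Harrington, 1991, Chapters 1 and 2).

Let $\hat S=1-\hat F$ and $d\hat\Lambda=\sum_idN_i/R$. We have $d\hat S=-\hat S_-d\hat\Lambda$, $dq=-\psi\,d\Lambda$, $q(0)=m$ and $q(\tau)=0$. Integrating $d(\hat Sq)$ over $[0,\tau]$ gives $\hat\mu-m=\int_0^\tau\psi\hat S_-\,d(\hat\Lambda-\Lambda)$. Hence $\hat\mu-m=\mathcal M+\mathcal R$, where

$$\mathcal M=\sum_i\int_0^\tau\frac{\psi\hat S_-}{R}dM_i,$$

$$\mathcal R=\sum_i\int_0^\tau\frac{\psi\hat S_-R_i}{R}d(\Lambda_i-\Lambda)-\int_0^\tau\psi\hat S_-\mathbf I(R=0)\,d\Lambda.$$

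Let $\mathcal E=\{R(\tau)\ge k/(2A)\}$. Hoeffding's inequality gives $P(\mathcal E^c)\le e^{-k/c}$. On $\mathcal E$, the last integral vanishes, and monotonicity of $\hat S$, $R_i$ and $R$ gives $\|\psi\hat S_-R_i/R\|_V\le c/k$. So $|\mathcal R|\le cd^\gamma$ on $\mathcal E$, by (4). Off $\mathcal E$ we have $|\mathcal R|\le ck$. Since $E\mathcal M=0$, this proves the bias bound. It also shows that $kE\mathcal R^2\to0$ in the stated limit.

Next,

$$kE\mathcal M^2=E\sum_i\int_0^\tau\psi^2\hat S_-^2\frac{kR_i}{R^2}d\Lambda_i=E\Big[\mathbf I_{\mathcal E}\int_0^\tau\psi^2\hat S_-^2\frac kR\,d\Lambda\Big]+o(1).\tag{5}$$

Here $\Lambda_i$ was replaced by $\Lambda$ using (4), as above. In particular, $E\mathcal M^2\le c/k$.

Applying these bounds with $\phi=\mathbf I_{[0,y]}$ gives $\sup_{y\le\tau}E|\hat S(y)-S(y)|\to0$. By (A.3), we also have $\sup_{y\le\tau}E|R(y)/k-S(y)\{1-G(y-)\}|\to0$. The integrand on the right of (5) is bounded on $\mathcal E$, and $\Lambda$ is continuous. Therefore (5) equals $\int\psi^2S(1-G)^{-1}d\Lambda+o(1)=\sigma^2(u)+o(1)$. □

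Let $\Omega_n$ be the event on which two conditions hold:

- the covariates in every block have range at most $ck/n$;
- the empirical distribution function of the $X_i$ is uniformly within $n^{-1/2}\log n$ of the true one.

Then $P(\Omega_n)\to1$. For the first condition, divide $[0,1]$ into cells with lengths between $4Ak/n$ and $8Ak/n$. By Chernoff's bound, all cells contain more than $2k$ points except with probability at most $ne^{-k/2}$. No block can then span a whole cell. The second condition follows from the Dvoretzky–Kiefer–Wolfowitz inequality.

Until the proof of Theorem 3, we work on $\Omega_n$, and moments of the block statistics are conditional on the covariates. Put $e_l=\hat Y_l-E\hat Y_l$ and $\rho_n=(k/n)^\gamma$, so that $\rho_n=o(n^{-1/2})$. The pairs $(e_l,\hat D_l)$ are bounded and conditionally independent. Lemma 1 gives, uniformly in $l$,

$$\begin{gathered}|E\hat Y_l-m(U_l)|\le c\rho_n,\qquad 2kEe_l^2=\sigma^2(U_l)+o(1),\\ 0\le E\hat D_l^2-Ee_l^2\le c\rho_n^2.\end{gathered}\tag{6}$$

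**Proof of Proposition 1.** Put $\zeta_\theta(u)=\{m(u)-m(u,\theta)\}\dot m(u,\theta)$. This function is bounded, $\gamma$-Hölder in $u$ and Lipschitz in $\theta$, with constants at most $c$. By (6), uniformly in $\theta$,

$$-\tfrac12\nabla(\hat Q-Q)(\theta)=\frac1\nu\sum_le_l\dot m(U_l,\theta)+\Big\{\frac1n\sum_i\zeta_\theta(X_i)-E\zeta_\theta(X)\Big\}+O(\rho_n).$$

The $U_l$ are ordered and $\dot m(\cdot,\theta)$ is Lipschitz. By summation by parts, the first term is bounded by $c\nu^{-1}\max_{l'}|\sum_{l\le l'}e_l|$. This is $O_p(n^{-1/2})$ by Doob's inequality.

For a bounded class that is uniformly Lipschitz in a parameter from a bounded subset of $\mathbb R^p$, the expected supremum of the centred empirical mean is at most $cn^{-1/2}$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). This handles the second term. Since $\hat Q(\hat\theta)\le\hat Q(\theta^*)$, condition (B.2) gives

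$$\|\hat\theta-\theta^*\|^2/A\le\|\hat\theta-\theta^*\|\sup_\theta\|\nabla(\hat Q-Q)(\theta)\|.$$

The first claim follows.

If the guide is correct and $\theta^*$ is interior, (B.2) implies that $H$ is positive definite. Also $\nabla\hat Q(\hat\theta)=0$ with probability tending to one. Expand this equation, using (6) and $\nu^{-1}\sum_l|e_l|=O_p(k^{-1/2})$, to obtain

$$\{H+o_p(1)\}\,n^{1/2}(\hat\theta-\theta^*)=\frac{n^{1/2}}\nu\sum_le_l\dot m(U_l,\theta^*)+o_p(1).$$

The summands are bounded by $cn^{1/2}/\nu\to0$. By (6), the conditional covariance of the sum tends to $\Sigma$. Lindeberg's theorem completes the proof. □

Put $\xi_h=\sum_lW_l(h)e_l$ and $V_h=E\xi_h^2$. Let $\mathcal H_n=[n^{-1/3},\bar h_n]$, where $\bar h_n\to0$ is arbitrary.

**Lemma 2.** *The following statements hold, with (a) to (c) uniform in $h\in\mathcal H_n$.*

(a) *$|W_l(h)|\le c/(\nu h)$, at most $c\nu h$ weights are nonzero, and $V_h=(1+o(1))\,v\int K^2/(nh)$.*

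(b) *$|B_n(h)|\le(1+o(1))\frac12\mu_K^2h^2L(P)$. If $P$ is fixed and $r''(x)$ exists, then $B_n(h)=\frac12\mu_K^2h^2\{r''(x)+o(1)\}$.*

(c) *$|\hat m_h-m(x)-B_n(h)-\xi_h|\le\Delta_n$, where $\Delta_n=c(\|\hat\theta-\theta^*\|+\rho_n)=O_p(n^{-1/2})$.*

(d) *For deterministic $h'\in\mathcal H_n$ and $\eta_n\to0$, and with $h$ ranging over $\mathcal H_n$,*

$$\sup_{h\ge h'}|\xi_h|=O_p\{(nh')^{-1/2}\},\qquad\sup_{|h/h'-1|\le\eta_n}|\xi_h-\xi_{h'}|=o_p\{(nh')^{-1/2}\}.$$

Proof. Put $t_l=(U_l-x)/h$. The empirical distribution functions of the $U_l$ and the $X_i$ differ by at most $1/\nu$. For any fixed $\varphi$ of bounded variation supported in $[-1,1]$, integration by parts and (A.1) therefore give

$$\frac1{\nu hf_X(x)}\sum_l\varphi(t_l)=\int\varphi+O\Big(\frac{\log n}{n^{1/2}h}+\omega(h)\Big)=\int\varphi+o(1).\tag{7}$$

Apply (7) to $K(t)$, $tK(t)$ and $t^2K(t)$. The formula for the local linear weights becomes

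$$W_l(h)=\frac{(\alpha_h+\beta_ht_l)K(t_l)}{\nu hf_X(x)},\qquad\alpha_h\to1,\quad\beta_h\to0,\tag{8}$$

uniformly in $h$. Part (a) follows from (6), (7) and (8).

The weights reproduce linear functions, and $\sum_l|W_l(h)|(U_l-x)^2=(1+o(1))\mu_K^2h^2$. This gives (b). Part (c) follows from $\sum_l|W_l(h)|\le c$, (6), (B.1) and Proposition 1.

For (d), let $\mathcal S(h)$ be the largest absolute value of a sum of consecutive $e_l$ with $|U_l-x|\le h$. Doob's inequality gives $E\mathcal S(h)^2\le c\nu h/k$. For $\varphi$ supported in $[x-h,x+h]$, summation by parts gives

$$\Big|\sum_l\varphi(U_l)e_l\Big|\le\|\varphi\|_V\,\mathcal S(h).$$

By (8), the supremum of $|\xi_h|$ over $[2^ih',2^{i+1}h']\cap\mathcal H_n$ thus has expectation at most $c(n2^ih')^{-1/2}$. Summing over $i\ge0$ proves the first bound.

If $|h/h'-1|\le\eta_n$, the difference of the two weight functions in (8), as a function of $U_l$, has norm $\|\cdot\|_V=o\{1/(\nu h')\}$. This uses the continuity of dilations of $K'$ in $L^1$. Multiplying by $\mathcal S(2h')$ proves the second bound. □

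**Proof of Theorem 1.** By Lemma 2(a),

$$\max_l|W_l(h)e_l|/V_h^{1/2}\le ck(nh)^{-1/2}\to0.$$

So $\xi_h/V_h^{1/2}$ is asymptotically standard normal, by Lindeberg's theorem. Since $h\to0$, we have $(nh)^{1/2}\Delta_n=o_p(1)$. The theorem now follows from Lemma 2(a)–(c). □

From now on, $K$ is the kernel of Section 2.3 and $\bar h_n=a_n$. Put $z_j=\lambda_j-(\log j)^{1/4}$.

**Lemma 3.** *With probability tending to one:*

(a) *$|\hat V_h/V_h-1|\le2n^{-1/4}$ for $h=g$ and for all $h=h_j$ with $j\in\mathcal J_n$;*

(b) *$|\xi_{h_j}|\le z_j\hat V_{h_j}^{1/2}$ for all $j\in\mathcal J_n$.*

Proof. For large $n$, every $j\in\mathcal J_n$ is at most $(\log n)^2$. By (6), $|E\hat V_h/V_h-1|\le ck\rho_n^2\le n^{-1/4}$.

The variable $\hat V_h$ is a sum of at most $c\nu h$ independent terms in $[0,c(\nu h)^{-2}]$. Hoeffding's inequality gives

$$P(|\hat V_h-E\hat V_h|>n^{-1/4}V_h)\le2\exp\{-n^{-1/2}\nu h/(ck^2)\}\le2\exp\{-n^{1/6}/(ck^3)\}.$$

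A union bound proves (a).

For $h=h_j$, Bernstein's inequality and $z_j^2\le c\log\log n$ give

$$P\{|\xi_h|>z_j(1-2n^{-1/4})V_h^{1/2}\}\le2\exp\Big\{-\frac{z_j^2(1-2n^{-1/4})^2}{2(1+cz_jkn^{-1/3})}\Big\}\le ce^{-z_j^2/2}.$$

Now $e^{-z_j^2/2}\le j^{-1}\exp\{-(\log j)^{3/4}\}$, which is summable, and $\min\mathcal J_n\to\infty$. Together with (a), this proves (b). □

**Proof of Theorem 2.** We work on the event of Lemma 3. By Lemma 2, we may also assume that

$$|\xi_g|+|\xi_{2g}|+2\Delta_n\le\tfrac12\hat V_g^{1/2}\log n.\tag{9}$$

For all $j\in\mathcal J_n$,

$$|\hat m_{h_j}-m(x)|\le z_j\hat V_{h_j}^{1/2}+|B_n(h_j)|+\Delta_n.\tag{10}$$

*Part (i).* Here $B_n\equiv0$, so the guide is accepted, by (9). The starting value $m(x,\hat\theta)$ is within $O_p(n^{-1/2})$ of $m(x)$. On the other hand, for all $j\in\mathcal J_n$,

$$(\lambda_j-z_j)\hat V_{h_j}^{1/2}\ge(na_n)^{-1/2}/c,$$

which is of larger order than $n^{-1/2}$. By (10), the starting value lies in every $I_j$ with probability tending to one, and then it is never moved. Proposition 1 and the delta method give the limit law.

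*Part (ii).* Lemma 2 gives

$$\hat m_{2g}-\hat m_g=3g^2\kappa/10+o_p(g^2)+O_p(n^{-3/7}),$$

where $g^2=n^{-2/7}$. So the guide is rejected with probability tending to one, and $\hat\kappa\to\kappa$ in probability. Since $25g\hat V_g=(1+o(1))15v/n$, we obtain $\hat h/h_{opt}\to1$. By Lemma 2(b)–(d),

$$\hat m_{\hat h}=\hat m_{h_{opt}}+o_p(n^{-2/5}).$$

Theorem 1 therefore gives the stated limit law for the starting value.

For $h_j<\hat h$, inequality (10) gives $|\hat m_{\hat h}-\hat m_{h_j}|\le z_j\hat V_{h_j}^{1/2}+O_p(n^{-2/5})$, uniformly in $j$. For these $j$,

$$n^{2/5}(\lambda_j-z_j)\hat V_{h_j}^{1/2}=n^{2/5}(\log j)^{1/4}\hat V_{h_j}^{1/2}\to\infty$$

uniformly, in probability. Hence the starting value is again never moved, with probability tending to one.

*Part (iii).* Take any sequences $L=L_n\le A$ and $P=P_n\in\mathcal P(L)$. We first bound the effect of one correction. If $y'$ is the point of a closed interval $I$ nearest to $y$, then for any real $\mu$,

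$$|y'-\mu|\le\max\{|y-\mu|,\operatorname{dist}(\mu,I)\}.\tag{11}$$

By (10) and Lemma 2(b), uniformly in $j\in\mathcal J_n$,

$$\operatorname{dist}(m(x),I_j)\le(1+o(1))Lh_j^2/10+\Delta_n.\tag{12}$$

Next we bound the starting error when the guide is rejected. In that case (9) implies $|\hat m_{2g}-\hat m_g|\le2|B_n(2g)-B_n(g)|$. Hence

$$n^{-1/7}(\log n)/c\le|\hat\kappa|\le cL.$$

For large $n$, it follows that $L\ge n^{-1/7}$ and $(nL^2)^{-1/5}/c\le\hat h\le g$. Apply Lemma 2(d) with the deterministic bandwidth $h'=(nL^2)^{-1/5}/c$. On rejection, we obtain

$$|\hat m_{\hat h}-m(x)|\le(1+o(1))L\hat h^2/10+O_p(L^{1/5}n^{-2/5})+\Delta_n.\tag{13}$$

To prove the second assertion of (iii), take $L=L(P)$. On acceptance, the starting error is at most $|r(x)|+\Delta_n$. On rejection, it is at most $L+\Delta_n$ with probability tending to one, by (13) and $L\ge n^{-1/7}$. The assertion follows from (11) and (12).

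For the first assertion, suppose that $nL^2\ge a_n^{-6}$. Put

$$h_*=\Big\{\frac{15v\log\log(nL^2)}{2nL^2}\Big\}^{1/5},\qquad\Psi=\Psi_n(L,P)=\frac{Lh_*^2}2.\tag{14}$$

Then $h_*=o(a_n)$ and $h_*\ge n^{-1/5}/c$. Also, $n^{-1/2}$, $(nh_*)^{-1/2}$ and $L^{1/5}n^{-2/5}$ are all $o(\Psi)$.

Since $h_{j+1}/h_j\to1$, we can choose a deterministic $j_*\in\mathcal J_n$ with $h_{j_*}/h_*\to1$. Then

$$\log j_*\sim\log\log(1/h_*)\sim\log\log(nL^2),$$

and so

$$\lambda_{j_*}\hat V_{h_{j_*}}^{1/2}\sim\Big\{2\log\log(nL^2)\,\frac{3v}{5nh_*}\Big\}^{1/2}=\frac45\Psi.$$

Moreover, $|B_n(h_{j_*})|\le(1/5+o(1))\Psi$. Because $j_*$ is deterministic, $\xi_{h_{j_*}}=O_p\{(nh_*)^{-1/2}\}=o_p(\Psi)$. Thus every point of $I_{j_*}$ is within $(1+o_p(1))\Psi$ of $m(x)$. By (12), every $I_j$ with $j\ge j_*$ is at distance at most $(1/5+o_p(1))\Psi$ from $m(x)$.

There are two cases.

- If $h_{j_*}<\hat h$, the current value lies in $I_{j_*}$ after step $j_*$. By (11), the later steps keep its error below $(1+o_p(1))\Psi$.
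- If $\hat h\le h_{j_*}$, the guide was rejected, and (13) bounds the starting error by $(1/5+o_p(1))\Psi$. Only steps with $j>j_*$ are performed, and (11) preserves this bound.

In both cases, $|\hat m(x)-m(x)|\le(1+o_p(1))\Psi$. □

**Proof of Theorem 3.** We perturb $P_0$ by truncated parabolas, as in Fan (1993), at many scales, as in Armstrong (2015). Quantities without a subscript refer to $P_0$. All limits are uniform in $t\in[\bar t_n^{1/2},\bar t_n]$.

*Step 1: a least favourable direction.* For $y\le\tau$, put $\chi(y)=\psi(y|x)/[\sigma^2(x)\{1-G(y|x)\}]$. For all $y\ge0$, put

$$s_0(y)=\chi(y)\mathbf I(y\le\tau)-\int_0^{y\wedge\tau}\chi\,d\Lambda(\cdot|x).$$

Given $X=x$, the variables $s_0(Y)$ and $\phi(Y)-m(x)$ are the integrals over $[0,\tau]$ of $\chi$ and $\psi$, respectively, against the martingale $\mathbf I(Y\le y)-\Lambda(Y\wedge y|x)$. So $s_0(Y)$ has mean zero, and its covariance with $\phi(Y)$ is $\int\chi\psi\,dF=1$.

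For $u$ near $x$, define

$$s(y|u)=\frac{s_0(y)-E\{s_0(Y)|X=u\}}{\operatorname{Cov}\{s_0(Y),\phi(Y)|X=u\}}.$$

By (4), the mean and covariance in this formula are $\gamma$-Hölder in $u$. The function $s(\cdot|u)$ has uniformly bounded variation and is constant on $(\tau,\infty)$. It satisfies $\int s\,dF=0$ and $\int\phi s\,dF=1$.

Let $\bar s(y|u)=E\{s(Y|u)\mid Y>y,X=u\}$, taken to be constant for $y\ge\tau$. Then

$$\ell:=E\{s(Y|X)\mid T,\delta,X\}=\delta s(T|X)+(1-\delta)\bar s(T|X).$$

Since $d\bar s=-(s-\bar s)d\Lambda$ and $\bar s(0|u)=0$, we have $\ell=\int_0^\tau(s-\bar s)\,dM$, where $M$ is the counting process martingale of one observation. Consequently, $\ell$ is bounded, $E(\ell|X)=0$, and

$$\mathcal I(u):=E(\ell^2|X=u)=\int_0^\tau(s-\bar s)^2(1-G)\,dF.$$

By (4) and (A.3), $\mathcal I$ is continuous at $x$. At $u=x$ we have $s-\bar s=\chi$, so $\mathcal I(x)=1/\sigma^2(x)$.

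*Step 2: the alternatives.* Let $b_t$ and $\Psi_t$ be the values of $h_*$ and $\Psi$ in (14) for $L=L_t$ and $P=P_0$. Put

$$\varrho_t(u)=(1-\varepsilon/2)\frac{L_t}2\{b_t^2-(u-x)^2\}_+.$$

Define $P_t$ by keeping $f_X$ and $G$ and setting $dF_t(y|u)=\{1+\varrho_t(u)s(y|u)\}dF(y|u)$. Since $L_t\le1$ and $b_t\to0$, both the supremum and the Lipschitz constant of $\varrho_t$ tend to zero. Hence, for large $n$, $P_t$ is a probability law satisfying Assumption 1. Its regression function is exactly $m+\varrho_t$, and $\Psi_n(L_t,P_t)/\Psi_t\to1$.

The least squares criterion under $P_t$ is

$$Q_t(\theta)=Q(\theta)-2E\big[\varrho_t(X)\{m(X,\theta)-m(X,\theta_0)\}\big]+E\varrho_t^2(X).$$

Since $Q(\theta)\ge2\|\theta-\theta_0\|^2/A$, any minimizer $\theta_t$ satisfies

$$\|\theta_t-\theta_0\|\le c\int\varrho_t\le cL_tb_t^3.$$

On a small fixed ball around $\theta_0$, the eigenvalues of the Hessian of $Q_t$ are eventually at least $3/A$. Outside this ball, $Q_t(\theta)-Q_t(\theta_t)\ge2\|\theta-\theta_0\|^2/A-o(1)$. These two facts give (B.2) for $P_t$.

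The error of the guide under $P_t$ is $\varrho_t+m(\cdot,\theta_0)-m(\cdot,\theta_t)$. By the Lipschitz hypothesis,

$$L(P_t)\le(1-\varepsilon/2)L_t+cL_tb_t^3\le L_t.$$

Thus $P_t\in\mathcal P(L_t)$ for large $n$.

*Step 3: the likelihood ratio.* The likelihood ratio of the observed sample under $P_t$ against $P_0$ is $Z_t=\prod_i\{1+\varrho_t(X_i)\ell_i\}$. Using $\int(1-w^2)_+^2dw=16/15$ and (14), we find

$$nE_0\{\varrho_t^2(X)\ell^2\}=(1+o(1))\frac nv(1-\varepsilon/2)^2\,\frac{16}{15}\Psi_t^2b_t=(2+o(1))(1-\varepsilon/2)^2\log t.$$

The variable $\varrho_t(X)\ell$ has mean zero under $P_0$ and tends to zero uniformly. Expand $(1+w)\log(1+w)$ at zero, and note that $(1-\varepsilon/2)^2\le1-3\varepsilon/4$. This gives

$$E_t\log Z_t\le(1-3\varepsilon/4+o(1))\log\bar t_n,\qquad\operatorname{Var}_t(\log Z_t)\le c\log\bar t_n.$$

Put $\Gamma_n=\bar t_n^{\,1-5\varepsilon/8}$. By Chebyshev's inequality, $P_t(Z_t>\Gamma_n)\le\varepsilon/2$ for large $n$.

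*Step 4: counting the exceptional scales.* Let

$$\mathcal A_t=\{\varepsilon\Psi_t/4\le\tilde m_n-m(x)\le2\Psi_t\}.$$

Under $P_t$, the target is $m(x)+(1-\varepsilon/2)\Psi_t$. So, for large $n$, (3) implies $P_t(\mathcal A_t)\ge\varepsilon$. By Step 3,

$$\varepsilon\le P_t(\mathcal A_t)\le\varepsilon/2+\Gamma_nP_0(\mathcal A_t),$$

and hence $P_0(\mathcal A_t)\ge\varepsilon/(2\Gamma_n)$.

Now $\Psi_t$ is proportional to $e^{t/10}(\log t)^{2/5}$. The events $\mathcal A_t$ and $\mathcal A_{t'}$ are therefore disjoint whenever $|t-t'|\ge d:=10\log(9/\varepsilon)$. It follows that at most $2\Gamma_n/\varepsilon$ points of $[\bar t_n^{1/2},\bar t_n]$ can satisfy (3) while being mutually at distance at least $d$.

A maximal such collection covers all the points of this range that satisfy (3) by intervals of length $2d$. The set in the theorem thus has outer measure at most $\bar t_n^{1/2}+4d\Gamma_n/\varepsilon$, which is at most $\bar t_n^{\,1-\varepsilon/2}$ for large $n$. □
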